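# Fair Anonymized Risk Sharing with an Unknown Distribution: Frictions Are Necessary, and Small Ones Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study allocation mechanisms that observe only $m$ independent realizations of the endowments of $n\ge3$ agents, drawn from an unknown law. The mechanisms preserve constants and satisfy the internal fairness, anonymity, and frictional participation axioms of Ghossoub, Principi, and Wang. If such a mechanism is frictionless and subsidizes no agent under any law, then it shares no risk whenever the aggregate endowment is atomless, however large $m$ is. Frictions remove this obstruction. For endowments in $[0,1]$ and smooth concave utilities, we determine, up to absolute constants, the whole trade-off between the expected frictional cost per agent and the worst-case regret against the conditional mean rule under the true law. The least regret has order $\min\{m^{-1/2},(\log n)^{1/3}m^{-2/3}\}$ and is attained by an explicit mechanism with a flat fee. Under scale invariance the order is $m^{-1/2}$. For fixed $n$, no feasible mechanism improves on the order $m^{-2/3}$, even if every axiom is dropped.

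*Key Words and Phrases:* Allocation Mechanisms, Market Frictions, Conditional Mean Risk Sharing, Model Uncertainty, Minimax Regret.

## 1. Introduction

The central rule of decentralized risk sharing gives agent $i$ the conditional mean $\mathbb E[X_i|S]$ of her endowment $X_i$ given the aggregate $S$. This *Conditional Mean Risk Sharing* (CMRS) rule benefits every risk-averse agent (Landsberger and Meilijson [15], Denuit and Dhaene [6]). Jiao et al. [13] showed that it is the only budget-balanced rule satisfying four fairness and anonymity axioms. Ghossoub, Principi, and Wang [9] then allowed part of the aggregate to go unallocated. They obtained worst-case conditional expectations, which they interpret as protection against a misspecified model.

That representation leaves two questions open. Frictions are postulated in it, so it does not say whether model uncertainty makes them necessary. Its ambiguity sets are not tied to data, so it does not say how large the frictions should be. We answer both questions for a platform that knows only the realized endowments of $m$ periods, including the current one.

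We call a mechanism *anonymized* if it preserves constants and satisfies Internal Fairness, Agent Anonymity, Operational Anonymity, and Frictional Participation. For independent and identically distributed (iid) periods and endowments in $[0,1]$, our results are as follows.

1. **Frictions are necessary.** A frictionless anonymized mechanism that subsidizes nobody, even just on a small contamination neighborhood of one law, is autarkic whenever $S$ is atomless (Theorem 1).

2. **Small frictions suffice.** An explicit anonymized mechanism is feasible in every realization and subsidizes nobody at any sample size. It gives every agent with a smooth concave utility nearly the welfare of CMRS under the true law, uniformly over all laws (Theorem 2). We assume nothing about the dependence between agents or the regularity of $\mathbb E[X_i|S]$.

3. **The trade-off is sharp.** If the expected cost per agent is capped at $\varepsilon$, the least worst-case welfare loss of an anonymized mechanism has order
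$$\min\Big\{1,\ \frac1{m\varepsilon},\ \frac1m\sqrt{\frac{\log n}{\varepsilon}}\Big\},$$
up to the value of $\varepsilon$ at which this expression equals $\varepsilon$. Beyond that value, further friction does not improve the order (Theorem 3).

4. **Flat fees beat proportional fees and budget balance.** For fixed $n$, the optimal order is $m^{-2/3}$, and no mechanism of any kind does better (Theorem 4). Anonymized mechanisms that are scale invariant, as in [9], cannot beat $m^{-1/2}$. Neither can frictionless anonymized mechanisms, even when subsidies are allowed.

Work on the properties and computation of CMRS generally takes the law as given; see Denuit et al. [7] and Blier-Wong [2]. Dhaene et al. [8] axiomatize scenario-based rules, which need no probabilities. The closest finite-sample work that we know is Kazlauskaite [14]. It tunes a linear sharing policy and uses conformal calibration to certify caps on individual obligations, which is a different objective from ours. To our knowledge, no uniform distribution-free welfare guarantee against CMRS was previously available for an anonymized mechanism, and no lower bound on its friction was known. Breaking the budget is known to help with incentives (Holmström [12], de Clippel et al. [5]). Here it helps for a statistical reason.

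Section 2 describes the economy, and Section 3 gives the main results. Section 4 compares classes of risk-sharing rules, and Section 5 presents two examples. Section 6 discusses the mathematical tools, and Section 7 concludes. All proofs are in the Appendices.

## 2. The Economy

### 2.1. Records and Allocation Mechanisms

There are $n\ge3$ agents and $m\ge1$ periods, and period $m$ is the current one. Write $[m]=\{1,\dots,m\}$. The *record* of agent $i$ is the vector $x_i=(x_i(t))_{t\in[m]}\in\mathbb R^m$ of her endowments. For a profile $\boldsymbol x=(x_1,\dots,x_n)$, put $s=\sum_ix_i$. The current endowments are $X_i=x_i(m)$, with aggregate $S=s(m)$. Inequalities between vectors, and scalar functions of vectors, are understood coordinatewise.

**Definition 1.** A *mechanism* is a Borel map $H:(\mathbb R^m)^n\to\mathbb R^n$, bounded on bounded sets, such that $\sum_iH_i(\boldsymbol x)\le s(m)$. The difference between the two sides is the *global frictional cost*. The mechanism is *frictionless* if this cost is identically zero. *Autarky* is the mechanism $H_i(\boldsymbol x)=x_i(m)$.

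This is an allocation mechanism in the sense of [9] on the state space $[m]$, evaluated at the current state.

### 2.2. Frictional Costs and Regret

Let $\mathcal P$ be the set of all laws on $[0,1]^n$. Under $\mathbb E_P$, the vectors $(x_1(t),\dots,x_n(t))$, $t\in[m]$, are iid with law $P$. Let $\mathcal U$ be the set of concave differentiable $u:\mathbb R\to\mathbb R$ whose derivative is $1$-Lipschitz and takes values in $[0,1]$.

**Definition 2.** The *cost per agent* and the *regret* of $H$ are
$$F(H)=\sup_{P\in\mathcal P,\ i}\mathbb E_P[X_i-H_i],\qquad R(H)=\sup_{P\in\mathcal P,\ u\in\mathcal U,\ i}\mathbb E_P\big[u(\mathbb E_P[X_i|S])-u(H_i)\big].$$

Feasibility and the choice $u(y)=y$ give $0\le F(H)\le R(H)$.

Autarky has regret $1/8$. The upper bound follows from $\operatorname{Var}(X_i|S)\le1/4$. For equality, fix $u_*\in\mathcal U$ with $u_*(y)=y-y^2/2$ on $[0,1]$, and take
$$X_1\sim\text{Bernoulli}(1/2),\qquad X_2=1-X_1,\qquad X_3\sim\text{Uniform}[0,1]\text{ independent of }X_1,\tag{1}$$
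with all other endowments zero.

## 3. Allocation Mechanisms with an Unknown Distribution

### 3.1. Axioms and Properties

To *merge $j$ into $i$*, where $j\ne i$, is to replace $(x_i,x_j)$ by $(x_i+x_j,0)$. The following conditions are those of [9], transferred to records; see also [7, 13]. They are imposed on all real profiles.

**Axiom (Internal Fairness – IF).** If $x_i\ge x_j$, then $H_i(\boldsymbol x)\ge H_j(\boldsymbol x)$.

**Axiom (Agent Anonymity – AA).** Permuting the agents' records permutes their allocations in the same way.

**Axiom (Operational Anonymity – OA).** Merging $j$ into $i$ does not change $H_k$ for $k\ne i,j$.

**Axiom (Frictional Participation – FP).** Merging $j$ into $i$ does not decrease $H_i+H_j$.

**Property (Constancy – CP).** If $x_i=c\mathbf 1$ with $c\in\mathbb R$, then $H_i(\boldsymbol x)=c$.

**Terminology.** A mechanism satisfying these five conditions is *anonymized*.

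Two further axioms are imposed only where stated.

**Axiom (Scale Invariance – SI).** If $x_j=0$ and $\boldsymbol y$ is obtained by moving $\alpha x_i$ from $i$ to $j\neq i$, with $\alpha\in[0,1]$, then $H_j(\boldsymbol y)=\alpha H_i(\boldsymbol x)$.

**Axiom (No Subsidy – NS).** $\mathbb E_P[H_i]\le\mathbb E_P[X_i]$ for all $i$ and all $P\in\mathcal P$.

For frictionless mechanisms, NS is actuarial fairness. In general it says that each agent bears a nonnegative share $\mathbb E_P[X_i-H_i]$ of the expected global frictional cost. The worst-case share is then $F(H)$.

**Remark 1.** The information properties of [9, 13] cannot usefully be kept. If $s$ has distinct entries, it generates all subsets of $[m]$, so Information Backtracking forces autarky. It is also infeasible to let the current period enter only through $S$. To see this, suppose all past endowments are zero and $S=-1$. The loss could have been someone else's, so CP would give every agent $0$.

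### 3.2. An Illustrative Example

By Lemma A.1, a frictionless anonymized mechanism pays each agent a weighted average of her record. The weights are common to all agents and must reproduce the current aggregate.

Let $m=3$, with aggregates $1,2,3$ in some order. If the current aggregate is $1$ or $3$, all weight must fall on the current period. If it is $2$, the weights $(\eta,1-2\eta,\eta)$ are available. Summed over the three choices of current period, each extreme period then has weight $1+\eta$. So any $\eta>0$ favors an agent who is endowed only in the extreme periods.

### 3.3. Frictionless Mechanisms Share No Risk

The conflict in this example persists at every sample size, and arbitrarily little model uncertainty produces it.

**Theorem 1.** *Let $H$ be frictionless and anonymized. Suppose that, for some $P_0\in\mathcal P$ and $\eta\in(0,1]$, the inequalities in NS hold at all laws $(1-\eta)P_0+\eta Q$ with $Q\in\mathcal P$. Then $H_i=X_i$ almost surely, for all $i$, under every $P\in\mathcal P$ for which $S$ is atomless. In particular, $R(H)\ge1/8$.*

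### 3.4. Resolvent Allocation Mechanisms

Fix an intensity $\gamma>0$ and a fee parameter $a\ge0$. Given $s$, let $\sigma_1<\dots<\sigma_K$ be its distinct values, with multiplicities $\mu_1,\dots,\mu_K$. Define $j(t)$ by $s(t)=\sigma_{j(t)}$, and put
$$y_j=a+\sigma_j-\sigma_1,\qquad c_j=\frac{\gamma y_j}{y_{j+1}-y_j}\quad(1\le j<K),\qquad c_0=c_K=0.$$
Let $M$ be the $K\times K$ matrix given by
$$(Mg)_j=\mu_jg_j+c_j(g_j-g_{j+1})+(c_{j-1}+\gamma)(g_j-g_{j-1}),\qquad g_0=g_{K+1}=0.\tag{2}$$
By Lemma B.1, $G=M^{-1}$ exists and is nonnegative. For $t,\tau\in[m]$, set
$$A_{t\tau}=G_{j(t),j(\tau)},\qquad p(t)=\gamma G_{j(t),1}.$$

**Definition 3.** The *resolvent allocation mechanism* is
$$H_i^{\gamma,a}(\boldsymbol x)=\max\big\{\min x_i,\ \ (Ax_i)(m)+p(m)(\min x_i-a)\big\}.$$

To interpret it, start a Markov chain at the current aggregate. From $\sigma_j$, it steps up at rate $c_j/\mu_j$ and down at rate $(c_{j-1}+\gamma)/\mu_j$. A step down from $\sigma_1$ kills it. Stop the chain at an independent unit exponential time, and draw uniformly a period having the aggregate reached. Then $A_{m\tau}$ is the probability of drawing $\tau$, and $p(m)$ is the probability of being killed.

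The rates serve two purposes. The chain has no drift at interior states, which protects the budget. Under the weights $\mu_j$, it has the same net downward flow $\gamma$ across every gap, so no period is overweighted. Computing all allocations takes one sort, one tridiagonal solve, and $O(nm)$ further operations.

Write $\preceq_{\rm cx}$ for the convex order, and let
$$D_i=\mathbb E\big[\max_tx_i(t)^++\max_tx_i(t)^-\big].$$
For laws in $\mathcal P$ we have $D_i\le1$.

**Theorem 2.** *The mechanism $H=H^{\gamma,a}$ is anonymized and satisfies NS. It satisfies SI if $a=0$. Moreover:*

*(i) If the periods are exchangeable and $X_i$ is integrable, then $H_i=Y_i-C_i$, where $Y_i\preceq_{\rm cx}X_i$, $C_i\ge0$, and $\mathbb E[C_i]\le\gamma(a+D_i)/m$.*

*(ii) If the periods are iid and $X_i$ is square integrable, then for all $u\in\mathcal U$,*
$$\mathbb E\big[u(\mathbb E[X_i|S])-u(H_i)\big]\le\frac{\gamma(a+D_i)}m+\frac{\operatorname{Var}(X_i)}{2(1+\gamma)}.$$

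*(iii) If $a=1$, then*
$$R(H)\le\frac{2\gamma}m+\frac1{8m}+\frac14\sqrt{\frac{\log(n+1)}{m\gamma}}.$$

*(iv) Fix $n$, $a$, and $P\in\mathcal P$. If $\gamma\to\infty$ and $\gamma/m\to0$, then $\mathbb E_P\big|H_i-\mathbb E_P[X_i|S]\big|\to0$.*

Parts (i) and (ii) allow unbounded endowments and impose no moment condition on the other agents.

### 3.5. The Trade-Off between Friction and Regret

For $\Lambda\in[1,\infty]$ and $\varepsilon>0$, define
$$\Psi_\Lambda(\varepsilon)=\min\Big\{1,\ \frac1{m\varepsilon},\ \frac1m\sqrt{\frac\Lambda\varepsilon}\Big\},\qquad\rho_\Lambda=\min\big\{m^{-1/2},\ \Lambda^{1/3}m^{-2/3}\big\},$$
and put $\Psi_\Lambda(0)=1$. The function $\Psi_\Lambda$ is nonincreasing, and $\Psi_\Lambda(\rho_\Lambda)=\rho_\Lambda$. The following is our main result.

**Theorem 3.** *Let $n\ge3$, $m\ge1$, and $\varepsilon\ge0$. Consider either of the following cases:*

*(a) $\mathcal H$ is the class of anonymized mechanisms, and $\Lambda=\log n$.*

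*(b) $\mathcal H$ is the class of anonymized mechanisms satisfying SI, and $\Lambda=\infty$.*

*Put $V=\max\{\rho_\Lambda,\Psi_\Lambda(\varepsilon)\}$. Then every $H\in\mathcal H$ with $F(H)\le\varepsilon$ has*
$$R(H)\ge2^{-14}\,V,$$
*and some $H\in\mathcal H$ satisfying NS and $F(H)\le\varepsilon$ has*
$$R(H)\le2V.$$

In case (a) there are four regimes, some of which may be empty:

- Costs below order $1/m$ leave the regret of the same order as in autarky.
- For larger costs, the regret falls like $1/(m\varepsilon)$.
- It falls like $\sqrt{\log n/\varepsilon}/m$ instead wherever this is smaller, that is, for $\varepsilon<1/\log n$. In particular, when $\log n\le m$, the first regime already ends at order $(\log n)/m^2$ rather than $1/m$.
- Beyond $\varepsilon=\rho_\Lambda$, the regret stays of order $\rho_\Lambda$.

For example, with $n$ fixed, the regret can be made to vanish if and only if $m^2\varepsilon\to\infty$. Under SI the condition becomes $m\varepsilon\to\infty$.

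## 4. A Risk-Sharing Perspective

When the law is known, the axioms of Jiao et al. [13] select CMRS and require no friction. Theorem 3 measures what is lost when the law must be learned. Two further results locate the source of this loss. The first shows that, for fixed $n$, the axioms cost only a constant factor.

**Theorem 4.** *Every mechanism, whether anonymized or not, has $R(H)\ge2^{-19}m^{-2/3}$.*

The second shows what exact budget balance can achieve if fairness is given up.

**Proposition 1.** *There is a frictionless anonymized mechanism with $R(H)\le7m^{-1/2}$.*

Frictionless anonymized mechanisms satisfy SI by Lemma A.1, so Theorem 3(b) applies to them. Combining the results gives the following comparison.

**Corollary 1.** *The infimum of $R(H)$ in each class is as follows. The entry $1/8$ is exact. The others hold up to absolute constants, uniformly in $n$ and $m$.*

| Anonymized mechanisms | NS imposed | NS not imposed |
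|---|---|---|
| Frictionless | $1/8$ | $m^{-1/2}$ |
| Satisfying SI | $m^{-1/2}$ | $m^{-1/2}$ |
| All | $\rho_{\log n}$ | $\rho_{\log n}$ |

Suppose that $m$ exceeds a sufficiently large multiple of $(\log n)^2$. Then a subsidy-free mechanism that leaves money unallocated has strictly smaller worst-case regret than every frictionless anonymized mechanism. This comparison counts all fees as lost to the agents.

**Remark 2.** IF is essential in Theorem 1. Pay agent $i$ the current fitted value in the least-squares regression of $x_i$ on $\mathbf 1$ and $s$. This rule is frictionless and satisfies AA, OA, FP, CP, and NS. However, it can make a negative payment to an agent whose record is nonnegative.

## 5. Two Examples

### 5.1. A Contamination Mechanism

For $a=0$, Definition 3 becomes
$$H_i^{\gamma,0}(\boldsymbol x)=\min_q\sum_\tau\big(A_{m\tau}+p(m)q_\tau\big)x_i(\tau),$$
where $q$ ranges over probability vectors. This is a robust allocation mechanism of the type in [9]. Its ambiguity set is a contamination class determined by the data. With $\gamma=\sqrt{m/8}$, Theorem 2(ii) gives $R\le1/\sqrt{2m}$ for every pool size.

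### 5.2. A Flat-Fee Mechanism

For $a=1$, every account is charged the same additional fee $p(m)$. The fee is waived to the extent that it would push the payment below the worst endowment on the account's record. With $\gamma=(m\log n)^{1/3}$, Theorem 2(iii) gives
$$R\le3(\log n)^{1/3}m^{-2/3}.$$
Fixed participation fees motivate FP in [9], although SI excludes them from the representation theorems there. Corollary 1 shows that, for fixed $n$, SI must be dropped to reach the optimal order.

## 6. A Discussion of the Mathematical Contribution

The reduction of a mechanism to a functional of one record follows [9, 13]. Theorem 1 combines the symmetrization argument of Halmos [11] with a finite-state form of the rigidity behind the characterization in [13]. It is related in spirit to distribution-free impossibility results for regression and calibration (Barber [1], Gupta et al. [10]).

Treating the current observation symmetrically with the past is the idea underlying conformal prediction [19]. Martingale birth-and-death chains stopped at an exponential time appear in Cox et al. [4]. Theorem 2(iv) follows Stone's consistency argument [16]. Theorem 4 uses Borch's optimality condition [3] to reduce welfare to estimation, and then Assouad's method [18] for the Lipschitz regression rate [17].

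Two ingredients are specific to this paper. The first is the chain (2), which reconciles solvency with fairness for arbitrary spacings of the observed aggregates. The second is the lower bound in Theorem 3. It shows that a low-cost mechanism, however nonlinear, is dominated by an average whose weights concentrate on periods with nearly the current aggregate. Such an average uses few observations and is therefore noisy.

## 7. Conclusion

For anonymized mechanisms, frictions follow from requiring both fairness and risk sharing when the law is unknown. Their optimal order is determined by the length of the record and the size of the pool. Our lower bounds are worst-case statements, and the constants are not optimized. The regret bounds assume iid periods and truthful records. Serial dependence and strategic reporting remain open.

## Appendix A. Representations of Anonymized Mechanisms

**Lemma A.1.** *A Borel map $H$ is an anonymized mechanism if and only if $H_i(\boldsymbol x)=h_s(x_i)$, where each $h_s:\mathbb R^m\to\mathbb R$ is monotone and superadditive, $h_s(c\mathbf 1)=c$ for all $c$, and $h_s(s)\le s(m)$. In that case:*

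*(a) $h_s(x+c\mathbf 1)=h_s(x)+c$ and $\min x\le h_s(x)\le\max x$.*

*(b) SI holds if and only if every $h_s$ is positively homogeneous.*

*(c) $H$ is frictionless if and only if $h_s(x)=b_s\cdot x$ for probability vectors $b_s$ with $b_s\cdot s=s(m)$.*

*Proof.* Given an anonymized mechanism, put $h_s(x)=H_1(x,s-x,0,\dots,0)$. AA and repeated use of OA give $H_i(\boldsymbol x)=h_s(x_i)$. CP gives $h_s(c\mathbf 1)=c$. At the profile $(x,x',s-x-x',0,\dots,0)$, IF gives monotonicity and FP gives superadditivity. Feasibility at $(s,0,\dots,0)$ gives $h_s(s)\le s(m)$. Conversely, such functionals satisfy $\sum_ih_s(x_i)\le h_s(s)\le s(m)$, and the five conditions are immediate.

For (a), apply superadditivity with $c\mathbf 1$ and with $-c\mathbf 1$, and use monotonicity. For (b), use the profile $(x,0,s-x,0,\dots,0)$. For (c), if $H$ is frictionless, then
$$h_s(x)+h_s(x')=s(m)-h_s(s-x-x')=h_s(x+x').$$
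An additive monotone functional is linear and positive. The normalizations follow from $h_s(\mathbf 1)=1$ and $h_s(s)=s(m)$. The converses in (b) and (c) are clear. ∎

**Lemma A.2.** *For each $h_s$ as in Lemma A.1, there is a probability vector $b_s$ such that*
$$h_s(x)\le b_s\cdot x\le1-h_s(\mathbf 1-x)\qquad\text{for all }x\in\mathbb R^m.$$

*Proof.* By superadditivity and Fekete's lemma, the limit $h^\infty(x)=\lim_Nh_s(Nx)/N$ over positive integers exists and is at least $h_s(x)$. It is superadditive and homogeneous for positive rationals. Monotonicity and Lemma A.1(a) make it finite and $1$-Lipschitz in the supremum norm. Hence it is superlinear.

By the Hahn–Banach theorem, some linear functional $b_s$ dominates $h^\infty$. Since $b_s\cdot x\ge\min x$ for all $x$, it is a probability vector. The second inequality is the first one applied to $\mathbf 1-x$. ∎

## Appendix B. Smoothing across Periods

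**Lemma B.1.** *The matrix $M$ in (2) has a nonnegative inverse. Moreover:*

*(a) $A\mathbf 1+p=\mathbf 1$, every column of $A$ sums to at most $1$, and $\sum_tp(t)\le\gamma$.*

*(b) $Az\le z+ap$, where $z=s-(\min s)\mathbf 1$.*

*(c) $A_{t\tau}\le A_{\tau\tau}\le1/(1+\gamma)$ for all $t,\tau$.*

*(d) If $a=1$ and $s\in[0,n]^m$, then $\operatorname{tr}A\le1+2\sqrt{m\log(n+1)/\gamma}$.*

*Proof.* Let $e_1,\dots,e_K$ be the unit vectors. The off-diagonal entries of $M$ are nonpositive, and its row sums $M\mathbf 1=\mu+\gamma e_1$ are positive. After dividing each row by its diagonal entry, a Neumann series shows that $G=M^{-1}$ exists and is nonnegative. Telescoping (2) gives
$$\sum_{l\le j}(Mg)_l=\sum_{l\le j}\mu_lg_l+c_j(g_j-g_{j+1})+\gamma g_j.\tag{3}$$

(a) The identity $G(\mu+\gamma e_1)=\mathbf 1$ says that $A\mathbf 1+p=\mathbf 1$. Taking $g=Ge_k$ and $j=K$ in (3) gives $\sum_l\mu_lG_{lk}\le1$. This is the bound on column sums. For $k=1$, it also gives $\sum_tp(t)\le\gamma$.

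(b) Put $\zeta_j=\sigma_j-\sigma_1$. We have $c_j(\zeta_{j+1}-\zeta_j)=\gamma y_j$ for $j<K$, and $(c_{j-1}+\gamma)(\zeta_j-\zeta_{j-1})=\gamma y_j$ for $j>1$. Hence
$$M\zeta=(\mu_j\zeta_j)_j-\gamma ae_1+\gamma y_Ke_K,$$
which also holds for $K=1$. Applying $G\ge0$ gives $G(\mu_j\zeta_j)_j\le\zeta+a\gamma Ge_1$, which is the claim.

(c) Let $g=Ge_k$, a nonzero nonnegative vector. At a maximizer $l$ of $g$, (2) gives $(Mg)_l\ge\mu_lg_l>0$. Since $Mg=e_k$, this forces $l=k$. Then (3) with $j=k$ gives $1\ge(\mu_k+\gamma)g_k\ge(1+\gamma)g_k$.

(d) For the same $g$, summation by parts gives
$$g_k=g^\top Mg=\sum_l\mu_lg_l^2+\sum_{l<K}\Big(c_l+\frac\gamma2\Big)(g_{l+1}-g_l)^2+\frac\gamma2(g_1^2+g_K^2).$$
Call the two sums $E_0$ and $E_1$, so that $E_0+E_1\le g_k$. The logarithmic mean is at most the arithmetic mean, so
$$\frac1{c_l+\gamma/2}=\frac{2(y_{l+1}-y_l)}{\gamma(y_{l+1}+y_l)}\le\frac1\gamma\log\frac{y_{l+1}}{y_l}.$$

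Put $L=\log(n+1)$. Partition $[0,L]$ into $N$ intervals of equal length, and group the indices $l$ according to the interval containing $\log y_l$. Let $J$ be the group of $k$, and let $\mu(J)=\sum_{l\in J}\mu_l$. Some $l\in J$ has $g_l^2\le E_0/\mu(J)$. By Cauchy–Schwarz, $(g_k-g_l)^2\le E_1L/(\gamma N)$. A second application of Cauchy–Schwarz yields
$$g_k^2\le\Big(\frac1{\mu(J)}+\frac L{\gamma N}\Big)(E_0+E_1),\qquad\text{hence}\qquad G_{kk}\le\frac1{\mu(J)}+\frac L{\gamma N}.$$
Thus $\operatorname{tr}A=\sum_k\mu_kG_{kk}\le N+mL/(\gamma N)$. Take $N=\lceil\sqrt{mL/\gamma}\rceil$. ∎

Call a Borel family $A=A(s)$ of nonnegative $m\times m$ matrices a *smoother* if its row and column sums are at most $1$ and it is *equivariant*. The latter means that $A(s\circ\pi)_{t\tau}=A(s)_{\pi(t)\pi(\tau)}$ for every permutation $\pi$ of $[m]$. The matrices in Definition 3 form a smoother.

For any smoother, put
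$$p=\mathbf 1-A\mathbf 1,\qquad q=\mathbf 1-A^\top\mathbf 1,\qquad\tilde A=A+\frac{pq^\top}{\sum_tp(t)},$$
with $\tilde A=A$ if $p=0$. Since $p$ and $q$ have the same sum, $\tilde A$ is doubly stochastic. It is also equivariant.

We repeatedly use the following *averaging principle*. If the periods are exchangeable, then the $m$-th coordinate of an equivariant vector statistic has the same expectation as the average of its coordinates.

**Lemma B.2.** *Let $A$ be a smoother.*

*(a) If the periods are exchangeable and $X_i$ is integrable, then $(\tilde Ax_i)(m)\preceq_{\rm cx}X_i$.*

*(b) Let the periods be iid and $X_i$ square integrable. Write $f(S)=\mathbb E[X_i|S]$ and $v(S)=\operatorname{Var}(X_i|S)$. Suppose that $W$ is integrable and $W\ge(Ax_i)(m)-d$ for a random variable $d\ge0$. Then, for all $u\in\mathcal U$,*
$$\mathbb E[u(f(S))-u(W)]\le\mathbb E[d]+\mathbb E\big[p(m)\max_tf(s(t))^+\big]+\frac1{2m}\mathbb E\sum_\tau v(s(\tau))\max_tA_{t\tau}.$$

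*Proof.* For convex $\varphi$, Jensen's inequality and double stochasticity give $\sum_t\varphi((\tilde Ax_i)(t))\le\sum_t\varphi(x_i(t))$. The averaging principle proves (a).

For (b), let $\xi=x_i-f(s)$. Given $s$, its coordinates are independent and centered, with variances $v(s(\tau))$. Put
$$W'=(\tilde Af(s))(m)+(A\xi)(m).$$
Then $W'\le W+d+p(m)\max_tf(s(t))^+$. Since $0\le u'\le1$, the first two terms in the claimed bound dominate $\mathbb E[u(W')-u(W)]$.

Next use $u(y+w)\ge u(y)+u'(y)w-w^2/2$ and condition on $s$. Together with the argument for (a) applied to $f(s)$, this gives
$$\mathbb E[u(W')]\ge\mathbb E[u(f(S))]-\tfrac12\mathbb E[(A\xi)(m)^2].$$
Finally, the averaging principle and the bound on column sums give
$$\mathbb E[(A\xi)(m)^2]=\frac1m\mathbb E\sum_{t,\tau}A_{t\tau}^2v(s(\tau))\le\frac1m\mathbb E\sum_\tau v(s(\tau))\max_tA_{t\tau}.\tag{4}$$
This proves (b). ∎

## Appendix C. Proofs of the Main Results

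### C.1. Proof of Theorem 1

Since $H$ is frictionless, the assumed inequalities are equalities. Fix a profile with entries in $[0,1]$, and let $v_t\in[0,1]^n$ be its period-$t$ endowment vector. The function
$$(\alpha_0,\dots,\alpha_m)\longmapsto\int(H_1-X_1)\,\mathrm d\Big(\alpha_0P_0+\sum_{t=1}^m\alpha_t\delta_{v_t}\Big)^{\otimes m}$$
is a homogeneous polynomial of degree $m$. It vanishes on the nonempty open cone where all $\alpha_t>0$ and $\alpha_0>(1-\eta)\sum_{t=0}^m\alpha_t$. Hence it vanishes identically. Its coefficient of $\alpha_1\cdots\alpha_m$ gives, in the notation of Lemma A.1(c),
$$\sum_\pi\big[b_{s\circ\pi}\cdot(x_1\circ\pi)-x_1(\pi(m))\big]=0,\tag{5}$$
where $\pi$ ranges over the permutations of $[m]$.

Fix $s\in(0,n)^m$, and define a matrix $B$, depending only on $s$, by
$$(Bx)(t)=\frac1{(m-1)!}\sum_{\pi:\,\pi(m)=t}b_{s\circ\pi}\cdot(x\circ\pi).$$
It is stochastic, and $Bs=s$. Equation (5) says that $\mathbf 1\cdot Bx_1=\mathbf 1\cdot x_1$. This holds for all $x_1$ near $s/n$, since the other agents may each be given $(s-x_1)/(n-1)$. Thus $B$ is doubly stochastic, and
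$$\sum_{t,\tau}B_{t\tau}(s(\tau)-s(t))^2=2\,s\cdot(s-Bs)=0.$$
So $b_s(\tau)\le(m-1)!\,B_{m\tau}=0$ whenever $s(\tau)\ne s(m)$.

If $S$ is atomless, then almost surely $s$ lies in $(0,n)^m$ and has distinct entries. Therefore $H_i=X_i$. The law (1) gives $R(H)\ge1/8$. ∎

### C.2. Proof of Theorem 2

Let $\ell(x)=(Ax)(m)+p(m)\min x$. By Lemma B.1(a), $\ell$ is monotone and superlinear, preserves constants, and dominates $\min x$. The mechanism is given by
$$h_s(x)=\max\{\min x,\ \ell(x)-ap(m)\}\le\ell(x).$$
This functional is monotone and preserves constants.

For superadditivity, first suppose that $h_s(x)=\min x$ and $h_s(x')=\min x'$. Their sum is then at most $\min(x+x')$. In every other case, the sum is at most $\ell(x)+\ell(x')-ap(m)\le\ell(x+x')-ap(m)$.

Lemma B.1(b) gives
$$\ell(s)-ap(m)=\min s+(Az)(m)-ap(m)\le s(m),$$
so $h_s(s)\le s(m)$. By Lemma A.1, $H$ is an anonymized mechanism. If $a=0$, then $h_s=\ell$ and SI holds.

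**(i)** Take $Y_i=(\tilde Ax_i)(m)$, which satisfies $Y_i\preceq_{\rm cx}X_i$ by Lemma B.2(a). Since $\ell(x_i)\le Y_i\le(Ax_i)(m)+p(m)\max x_i$,
$$0\le Y_i-H_i\le p(m)(a+\max x_i-\min x_i).$$
The averaging principle and $\sum_tp(t)\le\gamma$ bound the expectation as claimed. NS follows because $\mathbb E[Y_i]=\mathbb E[X_i]$.

**(ii)** Apply Lemma B.2(b) with $W=H_i$ and $d=p(m)(a+\max_tx_i(t)^-)$. Conditional Jensen gives $\mathbb E\max_tf(s(t))^+\le\mathbb E\max_tx_i(t)^+$. By the averaging principle, the first two terms total at most $\gamma(a+D_i)/m$. Lemma B.1(c) bounds the third.

**(iii)** For $P\in\mathcal P$, we have $D_i\le1$ and $v\le1/4$. By Lemma B.1(c), the third term is at most $\mathbb E[\operatorname{tr}A]/(8m)$. Now use Lemma B.1(d).

**(iv)** With $W'$ as in Lemma B.2, we have $|H_i-W'|\le(1+a)p(m)$, which tends to $0$ in mean. By (4), so does $|(A\xi)(m)|$. It remains to show that
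$$\mathbb E\big|(\tilde Af(s))(m)-f(S)\big|\to0.\tag{6}$$
The vector $\tilde Az-z$ has sum zero and is at most $(a+n)p$. Its $\ell^1$ norm is therefore at most $2(a+n)\gamma$. Hence
$$\frac1m\sum_{t,\tau}\tilde A_{t\tau}(s(\tau)-s(t))^2=\frac2m\,z\cdot(z-\tilde Az)\le\frac{4n(a+n)\gamma}m\to0.$$
This proves (6) for Lipschitz $f$. For any integrable $g$, double stochasticity gives $\mathbb E|(\tilde Ag(s))(m)|\le\mathbb E|g(S)|$. Lipschitz functions are dense in $L^1$ of the law of $S$, so (6) holds in general. ∎

### C.3. Proof of Theorem 3

Write $\Psi=\Psi_\Lambda$ and $\rho=\rho_\Lambda$.

**Upper bound.** If $\varepsilon=0$, use autarky. Otherwise let $\varepsilon'=\min\{\varepsilon,\rho\}$. Then $\Psi(\varepsilon')=V$, and both $\varepsilon'$ and $1/m$ are at most $V$.

In case (b), take $a=0$ and $\gamma=m\varepsilon'$. Theorem 2(i) and (ii) give $F\le\varepsilon'$ and $R\le\varepsilon'+\Psi(\varepsilon')/8\le2V$.

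In case (a), take $a=1$ and $\gamma=m\varepsilon'/2$. Again $F\le\varepsilon'$. Since $\log(n+1)\le2\log n$, Theorem 2(ii) and (iii) give
$$R\le\varepsilon'+\frac1{8m}+\frac18\min\Big\{1,\ \frac2{m\varepsilon'},\ \frac4m\sqrt{\frac{\log n}{\varepsilon'}}\Big\}\le V+\frac V8+\frac V2\le2V.$$

**Lower bound.** Let $H\in\mathcal H$, with functionals $h_s$, and let $\phi=F(H)\le\varepsilon$. Set
$$K=\max\{1,\lfloor m\Psi(\phi)/108\rfloor\},\qquad\delta=\min\{1,\Lambda/K\}.$$
Then $m\Psi(\phi)/216\le K\le m$. If $K\ge2$, the definition of $\Psi$ gives $108K\phi\le1$ and $108K^2\phi\le\Lambda$. Hence, in that case,
$$108K\phi\le\delta.\tag{7}$$

*Step 1: a geometric grid of aggregates.* Let $w_j=w_1(1+\delta)^{j-1}$ for $j\in[K]$, with the following choices.

- In case (a), take $w_1=1/3$ and $N_j=\lceil w_j\rceil$. Then $w_K\le e^{\delta K}/3\le n/3\le n-2$.
- In case (b), choose $w_1$ so that $w_K=1$, and take $N_j=w_j$.

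In both cases $w_j\le N_j\le3w_j$. Let $Z$ be uniform on $\{w_1,\dots,w_K\}$, and let $S=1+Z\in[1,n-1]$. In this proof, $z=s-\mathbf 1$ denotes the record of $Z$.

For each of the finitely many possible $s$, fix $b_s$ as in Lemma A.2.

*Step 2: $h_s$ is nearly linear.* Let $X\in[0,1]$ have any joint law with $S$, and let $x$ be its record. Giving $X$ to agent 1 and $(S-X)/(n-1)$ to every other agent defines a law in $\mathcal P$. Therefore $\mathbb E[h_s(x)]\ge\mathbb E[X]-\phi$. The same holds for $1-X$, so Lemma A.2 yields
$$\mathbb E|b_s\cdot x-h_s(x)|\le\mathbb E[1-h_s(\mathbf 1-x)-h_s(x)]\le2\phi.\tag{8}$$

*Step 3: $b_s$ nearly reproduces truncations of the aggregate.* For functions $f$ on the grid, define the seminorm
$$\|f\|_*=\mathbb E|b_s\cdot f(z)-f(Z)|.$$
It vanishes on constants. By Lemma A.1, $h_s(z)\le z(m)$. It follows that $h_s(z/N_j)\le z(m)/N_j$. In case (a) this uses superadditivity and the fact that $N_j$ is an integer. In case (b) it uses homogeneity.

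Let $f_j(w)=\min\{w,w_j\}$ and $X=f_j(Z)/N_j\in[0,1]$. By monotonicity,
$$h_s(x)\le\min\{h_s(z/N_j),\ w_j/N_j\}\le X.$$
Since $\mathbb E[h_s(x)]\ge\mathbb E[X]-\phi$, we obtain $\mathbb E|h_s(x)-X|\le\phi$. Together with (8), this gives
$$\|f_j\|_*\le3\phi N_j\le9\phi w_j.$$

*Step 4: $b_s$ concentrates on the current aggregate.* On the grid, for $j<K$,
$$\mathbf 1_{\{w>w_j\}}=\frac{f_{j+1}(w)-f_j(w)}{\delta w_j}.$$
This function has seminorm at most $9\phi(2+\delta)/\delta\le27\phi/\delta$. Taking differences, the indicator of each grid point has seminorm at most $54\phi/\delta$.

Let $T=\{t:s(t)=s(m)\}$ and $\beta=\sum_{t\in T}b_s(t)$. If $K\ge2$, then (7) gives
$$\mathbb E[1-\beta]\le\sum_{j=1}^K\|\mathbf 1_{\{w_j\}}\|_*\le\frac{54K\phi}\delta\le\frac12.$$
If $K=1$, then $\beta=1$. Moreover, $\mathbb E|T|=1+(m-1)/K\le2m/K$. By Cauchy–Schwarz,
$$\frac14\le(\mathbb E\beta)^2\le\frac{2m}K\,\mathbb E\|b_s\|_2^2.\tag{9}$$

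*Step 5: concentrated weights leave risk with the agent.* Let $X$ be Bernoulli$(1/2)$ and independent of $S$, so that $\mathbb E[X|S]=1/2$. Since $h_s(x)\le b_s\cdot x\in[0,1]$ and $u_*$ is nondecreasing, (9) gives
$$R(H)\ge u_*(\tfrac12)-\mathbb E[u_*(b_s\cdot x)]=\frac18\mathbb E\|b_s\|_2^2\ge\frac K{64m}\ge2^{-14}\Psi(\phi).$$
As $\phi\le\varepsilon$, this is at least $2^{-14}\Psi(\varepsilon)$. If $\phi\le\rho$, it is also at least $2^{-14}\Psi(\rho)=2^{-14}\rho$. If $\phi>\rho$, then $R(H)\ge\phi>\rho$. In all cases $R(H)\ge2^{-14}V$. ∎

### C.4. Proof of Theorem 4

Choose $\kappa_1,\dots,\kappa_n$ with $\sum_i\kappa_i=0$ and $1/2\le|\kappa_i|\le1$. This can be done with blocks $(1,-1)$ and at most one block $(1,-\frac12,-\frac12)$.

Let $K=\lceil m^{1/3}\rceil$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_K$. For $\theta\in\{-1,1\}^K$, put
$$g_\theta(v)=\frac14\sum_j\theta_j\operatorname{dist}(v,\mathbb R\setminus I_j).$$
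This function is $\frac14$-Lipschitz and is bounded by $1/(8K)$ in absolute value.

Let $U$ be uniform on $[0,1]$, and let $W\in\{-\frac14,\frac14\}$ satisfy $\mathbb P(W=\frac14|U)=\frac12+2g_\theta(U)$. The endowments $X_i=\frac14+\frac U2+\kappa_iW$ define a law $P_\theta\in\mathcal P$. Their aggregate is an increasing affine function of $U$, so
$$\mathbb E[X_i|S]=f_i(U),\qquad f_i(v)=\tfrac14+\tfrac v2+\kappa_ig_\theta(v).$$
The slopes of $f_i$ lie in $[\frac14,\frac34]$.

Define $u_i'$ on the range of $f_i$ by $u_i'(f_i(v))=\frac58-\frac v4$. Its slopes there lie in $[-1,-\frac13]$. Extend it with slope $-1$ until it reaches $1$ on the left and $0$ on the right, and keep it constant afterwards. Then $u_i\in\mathcal U$. For $y$ in the range of $f_i$ and any real $w$,
$$u_i(y)-u_i(y+w)\ge-u_i'(y)w+\tfrac16\min\{|w|,\tfrac38\}^2.$$
The marginal utilities $u_i'(f_i(U))$ are positive and equal across agents. Feasibility gives $\sum_i(H_i-f_i(U))\le0$. Summing over $i$ therefore yields, for every $\theta$,
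$$nR(H)\ge\frac16\sum_i\mathbb E_{P_\theta}\min\{|H_i-f_i(U)|,\tfrac38\}^2.\tag{10}$$

Now draw $\theta$ uniformly, and condition on $U(1),\dots,U(m)$. With probability $1/2$, the current value $U(m)$ lies in the middle half of some $I_j$. On this event, condition also on $(\theta_l)_{l\ne j}$. The two possible values of $f_i(U(m))$ then differ by at least $1/(16K)$.

Let $\nu$ be the number of periods with $U(t)\in I_j$. The two conditional laws $Q_\pm$ of $(W(t))_t$ satisfy
$$\Big(\sum\sqrt{Q_+Q_-}\Big)^2\ge\Big(1-\frac1{4K^2}\Big)^\nu\ge1-\frac\nu{4K^2}.$$
By Cauchy–Schwarz, $\sum\min\{Q_+,Q_-\}\ge\frac12(\sum\sqrt{Q_+Q_-})^2$. Any value of $H_i$ is at distance at least $1/(32K)$ from one of the two targets. Thus the conditional probability of $|H_i-f_i(U)|\ge1/(32K)$ is at least $\frac14(1-\nu/(4K^2))$.

Since $\mathbb E[\nu|U(m)]\le1+m/K\le2K^2$, the unconditional probability is at least $1/16$. Averaging (10) over $\theta$ and using $K\le2m^{1/3}$ gives
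$$R(H)\ge\frac1{6\cdot16\,(32K)^2}\ge2^{-19}m^{-2/3}.\qquad∎$$

### C.5. Proof of Proposition 1

Let $k=\lceil\sqrt m\rceil\le m$. If $s$ is constant, take uniform weights, with $A=\mathbf 1\mathbf 1^\top/m$ and $\lambda=0$. Otherwise, label the periods by rank, so that their aggregates are $s_1\le\dots\le s_m$, and put $\Delta=s_m-s_1$. Call rank $r$ *low* if $s_r\le s_1+\Delta/2$, and *high* otherwise.

For a low rank $r$, set $A_{rl}=1/k$ for $\max\{1,r-k+1\}\le l\le r$, and $A_{rl}=0$ otherwise. Complete this row to a probability vector by placing the missing mass on rank $1$. The resulting mean aggregate $\bar s_r$ is at most $s_r$. Mix this vector with the point mass at rank $m$, giving the latter the weight
$$\lambda_r=\frac{s_r-\bar s_r}{s_m-\bar s_r}\le\frac2\Delta\big(s_r-s_{\max\{1,r-k+1\}}\big).$$
The mixture $b^{(r)}$ is a probability vector with mean aggregate exactly $s_r$. The gaps between low ranks total at most $\Delta/2$, and each occurs in at most $k$ of these differences. Hence the weights $\lambda_r$ of the low ranks sum to at most $k$.

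Treat the high ranks symmetrically, with the order reversed. Low and high rows of $A$ use disjoint columns. Thus $A$ has row and column sums at most $1$ and entries at most $1/k$. Also $\sum_rp(r)\le k$ and $\sum_r\lambda_r\le2k$, and
$$b^{(r)}\cdot x\ge(Ax)(r)-\lambda_r\qquad\text{for }x\in[0,1]^m.$$

Return to the original period labels, and average $A$, $\lambda$, and the vectors $b^{(r)}$ over all ways of breaking ties. This preserves the properties above and makes these objects equivariant. Let $b_s$ be the resulting probability vector for the current period. By Lemma A.1(c), $H_i=b_s\cdot x_i$ is frictionless and anonymized. Lemma B.2(b), with $d$ the current-period value of $\lambda$, gives
$$R(H)\le\frac{3k}m+\frac1{8k}\le\frac7{\sqrt m}.\qquad∎$$
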